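# Computing with Weighted CFLOBDDs over a Field in Time Polynomial in Input and Output Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Weighted Context-Free-Language Ordered BDD (WCFLOBDD) can describe a $2^n\times 2^n$ matrix in $O(\log n)$ space, but the known bounds for adding and multiplying WCFLOBDDs are exponential in $n$. We show that, over any field, the canonical WCFLOBDD of a sum, pointwise product, or matrix product can be computed with a number of field operations polynomial in the sizes of the arguments and the result. Over a fixed number field, a randomized algorithm achieves the corresponding bound in bit operations, when the global scalar factor is kept as an arithmetic circuit. A deterministic algorithm with this bound would derandomize polynomial identity testing.

We also give a deterministic, finite-precision simulator for quantum circuits whose layers are given by diagrams that satisfy a norm bound. If the layers and all intermediate states have diagrams of size at most $s$, then $T$ layers on $n$ qubits are simulated to error $\varepsilon$ in time polynomial in $s$, $T$, $\log n$, $\log(1/\varepsilon)$, and the logarithm of the norm bound.

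## 1 Introduction

Binary decision diagrams [1] are useful because one can compute with them without decompressing them. CFLOBDDs [2] add procedure calls to BDDs, and the WCFLOBDDs of Sistla, Chaudhuri, and Reps [3] add edge weights to CFLOBDDs. In the best case, a WCFLOBDD is doubly exponentially smaller than the vector or matrix that it represents. The motivating application is quantum-circuit simulation.

That application depends on addition and matrix multiplication, and for these two operations the bounds in [3] refer to the *uncompressed* objects. The analysis is not to blame. There are arguments of size $O(\log n)$, with product zero, on which the published multiplication algorithm takes $2^{\Omega(n)}$ steps (Proposition 6.1). Thus, a computation can be infeasible even though all of its WCFLOBDDs are tiny.

In this paper, we remove this obstacle when the weights come from a field. Let $s_1,s_2$ be the sizes of two WCFLOBDDs for $2^n\times2^n$ matrices, and let $S$ be the size of the canonical WCFLOBDD of the result. The table counts field operations.

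| Operation | Bound in [3] | This paper |
|---|---|---|
| Addition | $O(4^n)$ | $\mathrm{poly}(s_1,s_2,S)$ |
| Matrix multiplication | $O(8^n)$, plus a reduction pass | $\mathrm{poly}(s_1,s_2,S)$ |

When the three sizes are polylogarithmic in $n$, the improvement is doubly exponential. The dependence on $S$ is unavoidable.

The algorithm builds the result from the top down. Before it constructs a procedure, it decides by linear algebra whether an existing procedure would serve, so it never constructs one that is absent from the answer. Vinkhuijzen, Coopmans, and Laarman [4] used such a look-up to convert matrix product states into weighted BDDs. A BDD node denotes a function, so their look-up is an equality test. A WCFLOBDD procedure denotes a weighted partition of its inputs, and it may be reused at exponentially many call sites with unrelated continuations. Our test solves for those continuations, at a cost that does not depend on how many variables the procedure reads.

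The contributions are as follows:

- We give output-polynomial algorithms for addition, pointwise multiplication, and matrix multiplication over any field. In a sequence of operations, the intermediate results only need to be small as WCFLOBDDs, CFLOBDDs, weighted BDDs, *or* matrix product states, and the choice may differ at each step (§4.1, §4.2).
- We obtain randomized bounds on bit complexity over fixed number fields (§4.3).
- We show that small intermediate states imply fast, deterministic, finite-precision quantum simulation, for layers that satisfy a norm bound (§5).
- We show that removing the randomness would derandomize identity testing, and that an extension to Boolean or tropical weights would imply $\mathrm P=\mathrm{NP}$ (§6).

§2 recalls WCFLOBDDs, and §3 sets up an intermediate representation. §7 covers related work, and §8 concludes.

## 2 Background

Throughout, $K$ is a field and $\Sigma_l=\{0,1\}^{2^l}$, ordered lexicographically. We write $ab$ for the concatenation of two strings. A matrix is a function of its row and column bits, which are interleaved. A *field operation* is an arithmetic operation or an equality test in $K$. The other work done by our algorithms is polynomial in the stated bounds.

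### 2.1 WCFLOBDDs

A WCFLOBDD is built from *groupings*. A level-$l$ grouping $G$ reads a string $a\in\Sigma_l$, reaches an exit $e_G(a)$, and accumulates a weight $w_G(a)\in K$.

- A level-0 grouping has one or two exits, and stores the weights $w_G(0)$ and $w_G(1)$.
- A grouping at level $l\ge1$ calls a level-$(l-1)$ grouping $A$, its *A-connection*. For each exit $j$ of $A$, it has a middle vertex that calls a level-$(l-1)$ grouping $B_j$, a *B-connection*. *Return edges* map each exit $j'$ of $B_j$ to an exit $\mathrm{ret}(j,j')$ of $G$.

In the second case, with $j=e_A(a)$,
$$e_G(ab)=\mathrm{ret}(j,e_{B_j}(b)),\qquad w_G(ab)=w_A(a)\,w_{B_j}(b).$$

A WCFLOBDD for $f:\Sigma_k\to K$ consists of a level-$k$ grouping $G$, a *factor weight* $c$, and a terminal value $v_j\in\{0,1\}$ for each exit, such that $f(a)=c\,w_G(a)\,v_{e_G(a)}$. Its *size* is its number of vertices and edges, with each shared grouping counted once. The size is at least $k+1$. A CFLOBDD has the same form, with all weights equal to 1 and arbitrary terminal values.

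### 2.2 The Canonical Form

The canonical WCFLOBDD is obtained in [3, Appendix A.1] from the decision tree of $f$. Each subtree is divided by its leftmost nonzero leaf, equal subtrees are identified, and the classes are numbered from left to right. We restate this construction in terms of vectors.

For a vector $v$ with ordered coordinates, let $\mathrm{lead}(v)$ be its first nonzero coordinate, and let $\hat v=v/\mathrm{lead}(v)$. For $v=0$, both are zero.

Now let $F$ be a vector-valued function on $\Sigma_l$. (Think of $F(a)$ as the list of leaves that remain after $a$ has been read.) Let $\mathrm{lead}(F)$ be the first nonzero value of $\mathrm{lead}(F(a))$, or zero if $F=0$. The *profile* of $F$ is the pair $(e_F,w_F)$, where

- $e_F(a)$ is the position of $\widehat{F(a)}$ among the distinct vectors of this form, in order of first appearance;
- $w_F(a)=\mathrm{lead}(F(a))/\mathrm{lead}(F)$, with $w_F=0$ if $F=0$.

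**Definition 2.1 (Canonical grouping).** At level 0, $\mathcal G(F)$ is the grouping with exit function $e_F$ and weights $w_F$. At level $l\geq1$, define $\mathcal G(F)$ as follows.

- For $a\in\Sigma_{l-1}$, let $F^A(a)$ be the concatenation of the vectors $F(ab)$, in order of $b$. The A-connection is $\mathcal G(F^A)$.
- For each exit $j$ of the A-connection, choose $a_j$ with $e_{F^A}(a_j)=j$, and put $F^j(b)=F(a_jb)$. The $j$th B-connection is $\mathcal G(F^j)$.
- The return edges are given by $\mathrm{ret}(j,e_{F^j}(b))=e_F(a_jb)$.

The exit that belongs to the zero vector, if there is one, is *dead*. The others are *live*. The canonical WCFLOBDD of $f$ has head $\mathcal G(f)$, factor weight $\mathrm{lead}(f)$, and terminal value 1 exactly at its live exit.

(In [3], the level-0 grouping of the zero function appears both with weights $(0,0)$ and with weights $(0,1)$. We use $(0,0)$. The choice only changes a label of that one grouping.)

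**Lemma 2.2.** The grouping $\mathcal G(F)$ depends only on the profile of $F$. Its exit and weight functions are $e_F$ and $w_F$.

*Proof.* Both statements are immediate at level 0, and we proceed by induction.

For $c\ne0$, the equation $F^A(a)=cF^A(a')$ holds exactly when $e_F(ab)=e_F(a'b)$ and $w_F(ab)=c\,w_F(a'b)$ for all $b$. Also, $w_{F^A}(a)$ is the first nonzero value of $w_F(ab)$, or zero if there is none. Hence the profile of $F$ determines that of $F^A$. The profile of $F^j$ is a restriction of the profile of $F$, renumbered and rescaled. A different choice of $a_j$ only multiplies $F^j$ by a nonzero scalar. This proves the first statement.

Suppose that $a$ reaches exit $j$ of the A-connection. Then $F(ab)=cF^j(b)$ for some $c\neq0$ and all $b$, so $ab$ reaches exit $e_F(ab)$. If $F^j\neq0$, the weight of $ab$ is
$$\frac{c\,\mathrm{lead}(F^j)}{\mathrm{lead}(F)}\cdot\frac{\mathrm{lead}(F^j(b))}{\mathrm{lead}(F^j)}=w_F(ab).$$
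If $F^j=0$, both the weight and $w_F(ab)$ are zero. ∎

The next lemma says when a grouping that was built for one function is also right for another.

**Lemma 2.3 (Reuse).** Let $G$ be a canonical grouping of the same level as $F$. Then $G=\mathcal G(F)$ if and only if there are vectors $t_j$, one for each exit of $G$, such that

1. $F(a)=w_G(a)\,t_{e_G(a)}$ for all $a$, and $t_j=0$ for a dead exit;
2. the vectors of the live exits are pairwise distinct and have the same nonzero lead.

*Proof.* If $G=\mathcal G(F)$, take $t_{e_F(a)}=\mathrm{lead}(F)\,\widehat{F(a)}$.

Conversely, assume (1) and (2). If $G$ has no live exit, then $F=0$ and the claim is clear. Otherwise, let $c$ be the common lead. Because $G$ is canonical, $w_G$ vanishes exactly on the dead exit, and its first nonzero value is 1. Therefore,
$$\widehat{F(a)}=t_{e_G(a)}/c,\qquad \mathrm{lead}(F(a))=c\,w_G(a),\qquad \mathrm{lead}(F)=c.$$
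So $w_F=w_G$, and $e_F$ and $e_G$ induce the same partition. Both number the classes by first appearance, so $e_F=e_G$. Lemma 2.2 gives $G=\mathcal G(F)$. ∎

## 3 Linear Diagrams

Our intermediate representation is a weighted tree automaton that runs on one perfect binary tree. Equivalently, it is a tree tensor network with a single tensor per level. The facts in this section are standard for such models [5, 6]. We prove them in the form that we need.

### 3.1 Basic Structure

**Definition 3.1.** A level-$k$ *linear diagram* consists of a map $\varphi_0:\{0,1\}\to K^{r_0}$ and matrices $\mu_l\in K^{r_l\times r_{l-1}^2}$ for $1\le l\le k$, where $r_k=1$. It defines maps $\varphi_l:\Sigma_l\to K^{r_l}$ by
$$\varphi_l(ab)=\mu_l\big(\varphi_{l-1}(a)\otimes\varphi_{l-1}(b)\big),$$
and it represents the function $\varphi_k$. Its *width* is $\max_l r_l$.

**Lemma 3.2.** The following constructions take polynomially many field operations.

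1. A WCFLOBDD or CFLOBDD of size $s$, canonical or not, yields a linear diagram of width at most $s$.
2. Diagrams of widths $R_1,R_2\ge2$ and matching levels yield diagrams of width at most $R_1+R_2$ for linear combinations and Kronecker products. They yield diagrams of width at most $R_1R_2$ for pointwise, matrix–matrix, and matrix–vector products.

*Proof.* (1) Index the coordinates at level $l$ by the pairs $(G,j)$, where $G$ is a level-$l$ grouping and $j$ is one of its exits. Let $\varphi_l(a)_{G,j}$ be $w_G(a)$ if $e_G(a)=j$, and zero otherwise. Then
$$\varphi_l(ab)_{G,i}=\sum_{\mathrm{ret}(j,j')=i}\varphi_{l-1}(a)_{A,j}\;\varphi_{l-1}(b)_{B_j,j'}.$$
At the top level, combine the coordinates using the factor weight and the terminal values.

(2) For a linear combination, use $\varphi_l\oplus\varphi'_l$ and combine the two top coordinates. For a Kronecker product, use $\varphi_l\oplus\varphi_l'$ and add a level that computes $\varphi_k(a)\varphi'_k(b)$.

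For a pointwise product, use $\varphi_l\otimes\varphi'_l$. It obeys the recurrence with the matrix $\mu_l\otimes\mu'_l$, after a permutation of columns.

For a matrix product, write $\varphi_l(x,y)$ for the value on the interleaving of $x$ and $y$. For $l\ge1$, use
$$\varphi''_l(x,y)=\sum_z\varphi_l(x,z)\otimes\varphi'_l(z,y).$$
Let $\varphi''_0(0),\varphi''_0(1)$ be the standard basis of $K^2$, and let $\mu''_1$ list the four values of $\varphi''_1$. For $l\geq2$, the sums over the two halves of $z$ separate, so the recurrence again holds with the permuted $\mu_l\otimes\mu'_l$. A matrix–vector product is the same, with level $l+1$ of the matrix paired with level $l$ of the vector. ∎

### 3.2 Greedy Bases and Minimal Width

Call $a\in\Sigma_l$ *greedy* if $\varphi_l(a)$ is outside the span of $\{\varphi_l(a'):a'<a\}$. Let $P_l$ list the vectors of the greedy strings, in order. It is a basis of the span of all values of $\varphi_l$.

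**Lemma 3.3.** For a diagram of width $R$, the lists $P_0,\dots,P_k$ can be computed with $O((k+1)R^5)$ field operations.

*Proof.* If $a$ or $b$ is not greedy, bilinearity expresses $\varphi_l(ab)$ through the values on earlier strings. So every greedy string is a concatenation of two greedy strings. Scan the vectors $\mu_l(p\otimes p')$ for $(p,p')\in P_{l-1}\times P_{l-1}$ in lexicographic order, and keep those that are independent of their predecessors. The strings themselves are never stored. ∎

Cut the variables of $f$ into consecutive *blocks* of length $2^l$. Let $V_l(f)$ be the span of all functions on $\Sigma_l$ that are obtained by choosing a block and fixing every variable outside it. The *width of $f$* is $\omega(f)=\max_l\dim V_l(f)$.

**Lemma 3.4.** Every linear diagram for $f$ has width at least $\omega(f)$. From any such diagram, one of width $\max(1,\omega(f))$ can be computed with polynomially many field operations.

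*Proof.* When the variables outside a block are fixed, $f$ is a linear function of the value of $\varphi_l$ on that block. So each member of $V_l(f)$ has the form $\lambda\varphi_l$ for a row vector $\lambda$, which gives the lower bound.

If $P_k$ is empty, then $f=0$. Otherwise, we compute bases of the spaces $V_l(f)$ downward, starting from the basis $\{f\}$ of $V_k(f)$. The space $V_{l-1}(f)$ is spanned by the functions
$$\lambda\mu_l(\varphi_{l-1}(\cdot)\otimes p)\quad\text{and}\quad\lambda\mu_l(p\otimes\varphi_{l-1}(\cdot)),$$
where $\lambda\varphi_l$ ranges over the basis of $V_l(f)$ and $p$ ranges over $P_{l-1}$. Linear dependence among them is decided by their values on the greedy strings.

A member of $V_l(f)$, viewed as a matrix indexed by the two halves of its argument, has all rows and columns in $V_{l-1}(f)$. Hence it lies in $V_{l-1}(f)\otimes V_{l-1}(f)$. We find its coefficients by solving a linear system on pairs of greedy strings. These coefficients form the new matrices $\mu_l$. ∎

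**Corollary 3.5.** If $f$ has a WCFLOBDD or CFLOBDD of size $s$, then $\omega(f)\le s$. If $f$ has a matrix product state whose bond dimensions sum to $s$, or a weighted BDD with $s$ nodes that skips no variable, then $\omega(f)\le s^2$. (The variable order is fixed throughout.)

*Proof.* The first statement follows from Lemmas 3.2 and 3.4. In the other two cases, $f$ is a product of matrices, one for each variable. Each restriction to a block is a linear combination of the entries of the product over that block. At each level, there are at most $s^2$ such entries in total. ∎

## 4 Operations on WCFLOBDDs

### 4.1 From a Linear Diagram to the Canonical WCFLOBDD

**Theorem 4.1.** Let $K$ be a field, and let $f$ be given by a linear diagram of width $R$. The canonical WCFLOBDD of $f$ can be computed deterministically with
$$O(S^3R+S^2R^3+SR^5)$$
field operations, where $S$ is its size. The algorithm does not need to know $S$.

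*Intuition.* Everything outside a call can be summarized by a small matrix, the *context* of the call. Everything inside a finished grouping can be summarized by a few vectors per exit. Together, the two summaries decide the conditions of Lemma 2.3.

**Contexts.** A level-$l$ *context* is a matrix $C$ with $r_l$ columns and at most $R$ rows. It stands for the vector-valued function $C\varphi_l$. The order of the rows matters, because it determines leads.

Let $\mathrm{Trim}(C)$ be the result of deleting every row that is a linear combination of earlier rows. If no row would remain, keep one zero row.

**Summaries.** For each level, the algorithm keeps a table of the groupings built so far. With each exit $j$ of a stored grouping $G$, it keeps a nonempty list $U_{G,j}$ of at most $R+1$ members of the set
$$\{(\varphi_l(a),\,w_G(a)) : e_G(a)=j\}\subseteq K^{r_l+1}.\tag{1}$$
The list has the same span as the set.

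**Algorithm Match$(G,C)$.**

1. For each exit $j$, let $(v,w)$ be the first entry of $U_{G,j}$. Put $t_j=Cv/w$ if $w\ne0$, and $t_j=0$ otherwise.
2. Check that $Cv=w\,t_j$ for every exit $j$ and every $(v,w)\in U_{G,j}$.
3. Check that the $t_j$ of the live exits are pairwise distinct and have the same nonzero lead.
4. Accept if both checks succeed.

**Algorithm Build$(l,C)$.**

1. If Match$(G,C)$ accepts for some $G$ in the level-$l$ table, return $G$.
2. If $l=0$, construct $\mathcal G(C\varphi_0)$ and its summaries from the two strings. Store the grouping and return it.
3. Let $C_A$ be the result of stacking the matrices of the maps $v\mapsto C\mu_l(v\otimes p)$, for $p\in P_{l-1}$ in order, and applying Trim. Put $A=\mathrm{Build}(l-1,C_A)$.
4. For each exit $j$ of $A$, let $(v_j,\cdot)$ be the first entry of $U_{A,j}$. Let $C_j$ be the matrix of $v\mapsto C\mu_l(v_j\otimes v)$. Put $B_j=\mathrm{Build}(l-1,C_j)$.
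5. Scan the pairs $(j,j')$, where $j'$ is an exit of $B_j$, in lexicographic order. For each pair, compute $\widehat{C_jv'}$, where $(v',\cdot)$ is the first entry of $U_{B_j,j'}$. Number the distinct results by first appearance, and let $\mathrm{ret}(j,j')$ be the number assigned to the pair. This defines a grouping $G$.
6. For each exit $i$ of $G$, choose $U_{G,i}$ as a spanning sublist of
$$\big\{(\mu_l(v\otimes v'),\,ww') : \mathrm{ret}(j,j')=i,\ (v,w)\in U_{A,j},\ (v',w')\in U_{B_j,j'}\big\}.$$
Store $G$ and return it.

*Proof of Theorem 4.1.* We establish four claims.

*Claim 1: Deleting rows of a matrix $C$ that are combinations of earlier rows does not change the profile of $C\varphi_l$.*

Let $C'$ be the smaller matrix. The first row of $C$ that is nonzero on a vector $v$ cannot be a combination of earlier rows, so $\mathrm{lead}(Cv)=\mathrm{lead}(C'v)$. The two matrices also have the same kernel. For nonzero $Cv$ and $Cv'$, we have $\widehat{Cv}=\widehat{Cv'}$ exactly when $v/\mathrm{lead}(Cv)-v'/\mathrm{lead}(Cv')$ lies in that kernel. So both components of the profile are preserved.

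*Claim 2: If $G$ is canonical and has correct summaries, then Match$(G,C)$ accepts exactly when $G=\mathcal G(C\varphi_l)$.*

Step 1 computes the only vectors that can satisfy condition (1) of Lemma 2.3. For fixed $t_j$, the equation $Cv=w\,t_j$ is linear in the pair $(v,w)$. It therefore holds on $U_{G,j}$ if and only if it holds on the whole set (1). Thus step 2 decides condition (1) of the lemma, and step 3 decides condition (2).

*Claim 3: Build$(l,C)$ returns $\mathcal G(C\varphi_l)$, and all stored groupings are canonical and have correct summaries.*

We use induction on the order in which calls finish. Put $F=C\varphi_l$. Step 1 is correct by Claim 2, and step 2 is correct by definition.

We have $F^A=C^*\varphi_{l-1}$, where $C^*$ stacks the maps $v\mapsto C\mu_l(v\otimes\varphi_{l-1}(b))$ for *all* $b\in\Sigma_{l-1}$, in order. If $b$ is not greedy, each of its rows is a combination of earlier rows. By Claim 1, $C_A\varphi_{l-1}$ has the same profile as $F^A$. Hence $A=\mathcal G(F^A)$.

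In step 4, $v_j=\varphi_{l-1}(a_j)$ for a string $a_j$ that reaches exit $j$ of $A$. So $C_j\varphi_{l-1}=F^j$, and $B_j=\mathcal G(F^j)$. Both $C_A$ and $C_j$ have at most $R$ rows.

The vector $\widehat{F(ab)}$ depends only on the pair $j=e_A(a)$, $j'=e_{B_j}(b)$, and step 5 computes it. The exits of $A$ and $B_j$ are numbered by first appearance. Consequently, as $ab$ runs through $\Sigma_l$, the pairs $(j,j')$ first appear in lexicographic order. Step 5 therefore produces the return edges of Definition 2.1.

Finally, the set (1) for exit $i$ is a union over the pairs with $\mathrm{ret}(j,j')=i$. Each part is the image of the sets for $(A,j)$ and $(B_j,j')$ under
$$\big((v,w),(v',w')\big)\mapsto(\mu_l(v\otimes v'),\,ww').$$
This map is bilinear, so the images of the stored lists span the same space. Step 6 is therefore correct.

*Claim 4: The call Build$(k,[1])$ leads to at most $S+1$ calls of Build in total.*

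By Claim 3, every call returns a grouping of the canonical WCFLOBDD of $f$. By Claim 2, a call gets past step 1 only if its answer is not yet in the table. The answer is stored when the call finishes, and only lower levels are visited in the meantime. So exactly one call gets past step 1 for each grouping of the result. That call makes one recursive call per call edge of the grouping, and there are at most $S$ call edges altogether.

It remains to count operations.

- Within one call, Match examines at most $S$ exits over the whole table. Its steps 1 and 2 cost $O(SR^3)$,and its step 3 costs $O(S^2R)$.
- Steps 2–6 of Build cost $O(R^5)$ per edge created, plus $O(S^2R)$ overall for the comparisons in step 5.
- The greedy bases cost $O(SR^5)$, because $S\geq k+1$.

The factor weight is the sole entry of $P_k$, or zero if $P_k$ is empty. The stated bound follows. ∎

### 4.2 Addition, Multiplication, and Sequences of Operations

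**Corollary 4.2.** Given WCFLOBDDs of sizes $s_1,s_2$ over a field, the canonical WCFLOBDD of their sum, pointwise product, matrix product, or matrix–vector product can be computed with $\mathrm{poly}(s_1,s_2,S)$ field operations, where $S$ is the size of the result.

*Proof.* Apply Lemma 3.2 and Theorem 4.1. ∎

A *program* is a sequence of instructions. Each applies one of the operations of Lemma 3.2(2) to inputs or to earlier results.

**Theorem 4.3.** Consider a program of $T$ instructions over a field, whose inputs are WCFLOBDDs of total size $s$. Suppose that every intermediate result has width at most $R$, and that the canonical WCFLOBDD of the final result has size $S$. Then that WCFLOBDD can be computed with $\mathrm{poly}(T,s,R,S)$ field operations, without knowledge of $R$ or $S$.

*Proof.* Execute the instructions on linear diagrams, and minimize after each one by Lemma 3.4. No diagram has level above $s+T$ or width above $(s+R+2)^2$. Apply Theorem 4.1 once, at the end. ∎

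By Corollary 3.5, the cost of each intermediate step is polynomial in the *smallest* of four representations of its operands: WCFLOBDD, CFLOBDD, weighted BDD, and matrix product state. The experiments in [3] found that WCFLOBDDs keep up with the better of the two older decision diagrams in the problem sizes that they reach, with mixed results for time. Theorem 4.3 gives such a guarantee for the number of operations, up to a polynomial and the cost of producing the final WCFLOBDD.

### 4.3 Bit Complexity

The numbers inside a linear diagram can have $2^{\Omega(k)}$ bits, because every level multiplies values from the level below. Even the factor weight $2^{-n/2}$ of the Hadamard transform is too long to write out.

Fix a number field $K=\mathbb Q(\theta)$, where $\theta$ is an algebraic integer. (For example, $\theta=e^{i\pi/4}$ covers Clifford+T circuits.) Level-0 weights are written explicitly, by their rational coordinates in the power basis. Factor weights and the scalars in a program are written as arithmetic circuits. The *bit size* of an input counts everything. The bit size of a result counts only its groupings and its level-0 weights.

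**Theorem 4.4.** Over a fixed number field, Corollary 4.2 and Theorem 4.3 hold for bit operations, with bit sizes in place of sizes, in the following sense. Given $\delta>0$, a randomized algorithm has probability at least $1-\delta$ of returning the canonical WCFLOBDD in time polynomial in the stated parameters and $\log(1/\delta)$.

*Proof.* We use Schönhage's method of evaluation modulo a random prime [7]. Regard the exact algorithm as starting from the constants $1$ and $\theta$, from which it first builds the input weights. Consider its first $\tau$ steps.

Write each value formally as $\alpha/\beta$ with $\alpha,\beta\in\mathbb Z[\theta]$ and $\beta\neq0$, using the rules for fractions without cancellation. If $M\geq1$ bounds all conjugates of the numerators and denominators so far, then $2M^2$ bounds them one step later. Hence the norm of each $\alpha$ and $\beta$ is an integer with $2^{O(\tau)}$ bits.

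Call a prime *good* if it divides none of the nonzero norms. Only $2^{O(\tau)}$ primes are not good. For a good prime $p$, every nonzero $\alpha$ or $\beta$ is a unit in $\mathbb Z[\theta]/(p)$, because its norm is the determinant of its multiplication matrix. The run in this ring then takes the same branches as the exact run, and computes the images of the same values.

For $\tau=2,4,8,\dots$, choose independent random primes $p,p'$ of $c(\tau+\log(1/\delta))$ bits, where $c$ is a large constant. Perform the following steps, and move to the next $\tau$ if any of them fails.

1. Run the algorithm modulo $p$, and require it to finish within $\tau$ steps.
2. For each coordinate of each level-0 weight, find a congruent fraction whose numerator and denominator are below $2^\tau$ in absolute value. Because $p>2^{2\tau+1}$, there is at most one, and rational reconstruction finds it in polynomial time [8].
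3. Repeat the run modulo $p'$. If it agrees with the proposed weights, output the diagram. The trace of the run is a circuit for the factor weight.

If $p$ is good and step 1 succeeds, the groupings and the trace are correct. A wrong proposed weight differs from the true one by a nonzero fraction whose numerator has a norm of $2^{O(\tau)}$ bits. So only $2^{O(\tau)}$ choices of $p'$ can miss the error.

For large $c$, the probability that a stage picks any of these exceptional primes is at most $\delta/\tau$. These probabilities sum to at most $\delta$. If no exceptional prime is picked, the algorithm gives no wrong answer. It stops once $\tau$ exceeds both the length of the exact run and the bit size of the result. ∎

## 5 Quantum Simulation with Finite Precision

Theorem 4.4 is efficient when the weights of the final diagram are short. Measurement probabilities can be approximated without that assumption, and without randomness, when the layers of the circuit obey a norm bound.

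In this section, $K=\mathbb C$, there are $n=2^k$ qubits, and $\|\cdot\|$ is the operator norm. We assume that the entries of all input diagrams can be computed to $b$ bits in time polynomial in $b$ and the input length.

**Definition 5.1.** A linear diagram for a matrix is *$\Lambda$-bounded* if $\|\mu_l\|\le\Lambda$ for $l\ge2$, and if each coordinate of each $\varphi_l$ with $l\geq1$, read as a matrix, has norm at most $\Lambda$.

The following operators have bounded diagrams.

- *Tensor products of one-qubit operators of norm at most 1.* Take the distinct block products as coordinates, which gives $\Lambda=1$. A projector onto given values of $m$ named qubits has width $O(m)$.
- *Short linear combinations of such products, with bounded coefficients.* These include all gates on a constant number of qubits, however far apart, and Grover's diffusion operator.
- *Unitaries with one nonzero entry per row, given by a canonical WCFLOBDD of size $s$.* These include multi-controlled NOTs, reversible classical oracles, and phase oracles.

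For the last class, use Lemma 3.2(1). Up to a phase, each nonzero coordinate $(G,j)$ is a submatrix of the unitary with some entries replaced by zero. It has at most one nonzero entry in each row and column, so its norm is 1. Each $\mu_l$ has at most $s$ nonzero entries, all of modulus 1. Hence $\Lambda=s$ suffices.

**Theorem 5.2.** Let $U_1,\dots,U_T$ be unitaries on $n$ qubits, and let $O$ be an operator, all given by $\Lambda$-bounded linear diagrams of width at most $R$. Suppose that each state $\psi_t=U_t\cdots U_1|0\cdots0\rangle$ has width at most $R$. Given $R,\Lambda\geq2$ and $0<\varepsilon\leq1/2$, a deterministic algorithm computes $\langle\psi_T|O|\psi_T\rangle$ to within $\varepsilon$. Its number of bit operations is polynomial in the input length and in
$$\log n,\quad R,\quad T,\quad \log\Lambda,\quad \log(1/\varepsilon).$$

The hypothesis on the states holds if each has a WCFLOBDD of size at most $R$, with arbitrary complex weights. Those WCFLOBDDs need not be known.

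For the proof, states are row vectors. Let $\Phi_l$ be the matrix whose columns are the values of $\varphi_l$, and put $\mu_0=\Phi_0$. Then $\Phi_l=\mu_l(\Phi_{l-1}\otimes\Phi_{l-1})$. Call a diagram *orthonormal* if every $\mu_l$ has orthonormal rows. In that case every $\Phi_l$ does too, and $\Phi_k$ is a unit vector.

We store each orthonormal row exactly, as a vector over $\mathbb Q(i)$ divided by the square root of a rational.

**Lemma 5.3 (Orthonormalization).** Suppose that a diagram of width $r$ has $\|\mu_l\|,\|\Phi_l\|\le M$ for all $l$, where $M\geq1$, and that $\|\Phi_k\|\ge1/2$. For $0<\eta<1$, one can compute an orthonormal diagram of width at most $r$ whose state is within $\eta$ of $\Phi_k/\|\Phi_k\|$. The number of bit operations, and the precision needed for the input, are polynomial in $k$, $r$, $\log M$, and $\log(1/\eta)$.

*Proof.* Put $\xi=\eta/(4(4M^2)^k)$. We construct matrices $q_l$ with orthonormal rows and small matrices $Z_l$. With $Q_0=q_0$ and $Q_l=q_l(Q_{l-1}\otimes Q_{l-1})$, they will satisfy $\Phi_l\approx Z_lQ_l$.

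Let $N_0$ be a rounding of $\mu_0$, and let $N_l$ be a rounding of $\mu_l(Z_{l-1}\otimes Z_{l-1})$. Each has entries in $\mathbb Q(i)$ and error at most $\xi$ in norm. Exact Gram–Schmidt orthogonalization gives $N_l=Z_lq_l$, where $q_l$ has at most $r$ rows.

Put $\epsilon_l=\|\Phi_l-Z_lQ_l\|$. Then $\epsilon_0\le\xi$. As long as $\epsilon_{l-1}\le1$,
$$\epsilon_l\le\xi+M(2M+\epsilon_{l-1})\,\epsilon_{l-1}\le\xi+3M^2\epsilon_{l-1}.$$
By induction, $\epsilon_l\le(4M^2)^l\xi\le\eta/4$. Also $\|Z_l\|\le M+1$, so all entries of the $N_l$ have polynomially many bits.

Because $\epsilon_k<1/2$, the vector $Z_kQ_k$ is nonzero, and $Z_k$ is a positive scalar. Now apply
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}\tag{2}$$
with $u=\Phi_k$ and $v=Z_kQ_k$. ∎

The next lemma adapts the hierarchical singular value decomposition [9]. To preserve sharing, it chooses one subspace for all the blocks of a level.

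**Lemma 5.4 (Truncation).** Let $\chi$ be given by an orthonormal diagram. Suppose that $\|\chi-\psi\|\le\delta$ for some $\psi$ of width at most $R$. Given $R$ and $\delta$, one can compute a diagram of width at most $R$, with all $\|\mu_l\|\leq1$, whose state is within $4n\delta$ of $\chi$. The time is polynomial in the input length and $\log(1/\delta)$.

*Proof.* Let $\Pi$ be an orthogonal projector on the space of a block of length $2^l$, and let $\Pi^b$ denote its action on block $b$. Define
$$\mathrm{loss}_l(\Pi)=\sum_b\|\chi-\chi\Pi^b\|^2.$$
The projector onto $V_l(\psi)$ has rank at most $R$ and fixes $\psi$ on every block. Its loss is therefore at most $2^{k-l}\delta^2$.

The loss equals the trace of $I-\Pi$ times the sum of the reduced density matrices of $\chi$ on the blocks. That sum is supported on the row space of $\Phi_l$. In the basis given by those rows, it is the small matrix $\rho_l$ defined by
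$$\rho_k=1,\qquad\rho_{l-1}=\mathrm{Tr}_1(\mu_l^\dagger\rho_l\mu_l)+\mathrm{Tr}_2(\mu_l^\dagger\rho_l\mu_l).$$
Here $\mathrm{Tr}_1$ and $\mathrm{Tr}_2$ are the two partial traces. The recurrence holds because the rows of $\Phi_{l-1}$ are orthonormal.

Among projectors of rank at most $R$, the loss is minimized by the top eigenvectors of $\rho_l$. Because $\mathrm{tr}\,\rho_l=2^{k-l}$, polynomial precision suffices to approximate $\rho_l$. An orthonormal eigenbasis of a Hermitian matrix over $\mathbb Q(i)$ can be approximated to $b$ bits in deterministic time polynomial in $b$ and the input length (see [10]).

After exact Gram–Schmidt, we thus obtain for each $l<k$ a matrix $E_l$ with at most $R$ orthonormal rows. The projector $\Pi_l$ onto the row space of $E_l\Phi_l$ has loss within $3\delta^2$ of the optimum. In particular,
$$\mathrm{loss}_l(\Pi_l)\le4\cdot2^{k-l}\delta^2.$$

Apply $\Pi_l$ to every block, for $l=k-1,\dots,0$ in this order, and call the result $\chi'$. Because $\Phi_l\Pi_l=E_l^\dagger E_l\Phi_l$, the state $\chi'$ is represented by the matrices
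$$E_0\mu_0\qquad\text{and}\qquad E_l\,\mu_l\,(E_{l-1}^\dagger\otimes E_{l-1}^\dagger),\quad\text{where }E_k=1.$$
These have norm at most 1 and at most $R$ rows. Projectors are contractions, so telescoping and the Cauchy–Schwarz inequality give
$$\|\chi-\chi'\|\le\sum_{l<k}\sum_b\|\chi-\chi\Pi_l^b\|\le\sum_{l<k}2\cdot2^{k-l}\delta\le4n\delta.\qquad∎$$

*Proof of Theorem 5.2.* Put $\eta=\varepsilon/(4\Lambda(22n)^T)$, $\delta_0=0$, and $\delta_t=11n(\delta_{t-1}+\eta)$. Then $\delta_t\le(22n)^t\eta\le\varepsilon/(4\Lambda)$.

We maintain an orthonormal diagram of width at most $R$ for a state within $\delta_t$ of $\psi_t$. The initial state has an exact diagram of width 1. Step $t$ has three parts.

1. *Apply $U_t$* by Lemma 3.2. In the product diagram, each row of $\Phi_l$ is a coordinate of $U_t$ applied to one of the old orthonormal rows. Hence $\|\Phi_l\|,\|\mu_l\|\le\sqrt R\,\Lambda$. Because $U_t$ is unitary, Lemma 5.3 gives an orthonormal diagram within $\delta'=\delta_{t-1}+\eta$ of $\psi_t$.
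2. *Truncate* by Lemma 5.4. The result has width at most $R$ and is within $(4n+1)\delta'\leq1/2$ of $\psi_t$.
3. *Orthonormalize* again, with $M=1$. By (2), the error is at most $2(4n+1)\delta'+\eta\le\delta_t$.

We have $\log(1/\eta)=O(T\log(2n)+\log(\Lambda/\varepsilon))$. Lemma 5.3 rounds its input, so bit lengths do not accumulate from one step to the next.

Let $\chi$ be the final state. Because $\|O\|\le\Lambda$, replacing $\psi_T$ by $\chi$ changes the expectation by at most $2\Lambda\delta_T\le\varepsilon/2$.

To evaluate $\langle\chi|O|\chi\rangle$, let $O_{l,i}$ be the coordinates of $O$ that act on $2^l$ qubits. Compute the small matrices $\overline{\Phi_l}\,O_{l,i}\,\Phi_l^{\mathsf T}$ level by level. They have norm at most $\Lambda$, and each level is a quadratic function of the previous one, with coefficients bounded by $\mathrm{poly}(R,\Lambda)$. Rounding errors therefore grow by a factor $\mathrm{poly}(R,\Lambda)$ per level. Polynomial precision keeps the final rounding error below $\varepsilon/2$. ∎

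## 6 Limits

Let $J$ denote an all-ones matrix.

**Proposition 6.1.** Over $\mathbb Q$, there are $2^n\times2^n$ matrices with WCFLOBDDs of size $O(\log n)$ whose product needs size $2^{\Omega(n)}$. There are also such matrices whose product is zero, but on which the multiplication algorithm of [3] takes $2^{\Omega(n)}$ steps.

*Proof.* On $m$-bit indices, with $m\geq2$ a power of two, let $L[x,z]=1$ if $z\le x$, and $0$ otherwise. After any number of bit pairs, the remaining function is zero, all ones, or a shorter comparison. So $L$ has $O(1)$ groupings of size $O(1)$ per level.

We have $(LJ)[x,y]=x+1$. Fixing the first half of the variables leaves $2^{m/2}x_{\rm hi}+x_{\rm lo}+1$. For different values of $x_{\rm hi}$, these functions of $x_{\rm lo}$ are pairwise linearly independent. Any head grouping for $LJ$, with any terminal values, thus needs $2^{m/2}$ middle vertices.

For the second statement, let $n=2m$ and $Q=\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]^{\otimes m}$. Then $(L\otimes J)(J\otimes Q)=0$. The algorithm of [3] begins by multiplying the two A-connections symbolically. The resulting grouping represents $LJ$ once values are substituted at its exits, so it has at least $2^{n/4}$ middle vertices. ∎

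EquSLP is the problem of deciding whether a circuit over $\{1,+,-,\times\}$ computes the integer zero. It is polynomial-time equivalent to polynomial identity testing for arithmetic circuits [11]. Kiefer et al. reduced identity testing to equivalence of weighted visibly pushdown automata [12]. The next proof follows their idea, and additionally ensures that the *canonical* diagrams are small.

**Theorem 6.2.** Suppose that a deterministic algorithm multiplies canonical WCFLOBDDs over $\mathbb Q$ in time polynomial in the bit sizes of the arguments and the result, as defined in §4.3. Then EquSLP is in $\mathrm P$. This holds even if the algorithm only accepts weights in $\{0,1,-1\}$.

*Proof.* Arrange the given circuit in $h$ layers of $m$ values, with $u_{0,i}\in\{0,1,-1\}$ and
$$u_{l+1,i}=u_{l,\alpha}u_{l,\beta}+u_{l,\gamma}u_{l,\delta},$$
where the four indices depend on $(l,i)$. If the constants $0,1,-1$ are carried through every layer, this form expresses copying, addition, subtraction, and multiplication. So $h$ and $m$ are linear in the size of the circuit.

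Define functions $F_{l,i}$ on strings of length $4^l$. Put $F_{0,i}(0)=u_{0,i}$ and $F_{0,i}(1)=0$. With $\mathbf 0,\mathbf 1$ the constant strings of length $4^l$, put
$$F_{l+1,i}(\mathbf 0\mathbf 0ab)=F_{l,\alpha}(a)F_{l,\beta}(b),\qquad F_{l+1,i}(\mathbf 0\mathbf 1ab)=F_{l,\gamma}(a)F_{l,\delta}(b),$$
and let all other values be zero. By induction, the values of $F_{l,i}$ lie in $\{0,\pm1\}$ and sum to $u_{l,i}$.

Consider the canonical groupings of the following three kinds:

1. those of the functions $F_{l,i}$;
2. those of the products $F_{l,i}(a)F_{l,i'}(b)$;
3. those whose weights lie in $\{0,\pm1\}$ and are nonzero on at most two strings, each of which is constant or consists of a half of zeros followed by a half of ones.

The connections of a grouping of kind 1 are of kinds 2 and 3. Those of kind 2 are of kinds 1 and 3, and those of kind 3 are of kind 3. Each level has $O(m^2)$ such groupings, each with at most three exits. So the function $F=F_{h,i}$ of the output gate has a canonical WCFLOBDD of polynomial size.

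The recurrence gives a linear diagram for $F$ of polynomial width. We compute the canonical WCFLOBDD deterministically by running Theorem 4.1 over $\mathbb F_3$. Functions with values in $\{0,\pm1\}$ have the same profiles over $\mathbb F_3$ as over $\mathbb Q$.

Let $A[x,z]=F(z)$. Its WCFLOBDD is obtained by making each level-0 grouping read an ignored variable first. Then $AJ=u_{h,i}J$. This product has $O(1)$ groupings per level, with weights 0 or 1, so the assumed algorithm computes it in polynomial time. Its head has a live exit exactly when $u_{h,i}\ne0$. ∎

The definition in [3] allows weights from any semi-field. Corollary 4.2 is unlikely to extend that far.

**Proposition 6.3.** Over the Boolean or the tropical semi-field, a deterministic output-polynomial algorithm for WCFLOBDD matrix multiplication implies $\mathrm P=\mathrm{NP}$.

*Proof.* Write $0$ and $1$ for the two identity elements. In both semi-fields, $1+1=1$.

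Take a DNF formula with $m$ terms, and pad it to $n\ge\log_2m$ variables, where $n$ is a power of two. Let $A[x,z]=1$ if the first $\lceil\log_2m\rceil$ bits of $z$ name a term that $x$ satisfies, and $A[x,z]=0$ otherwise.

The matrix $A$ has a BDD with $O(m^2)$ nodes per variable. Each canonical grouping is determined by its level and the BDD node at which it starts, and its exits correspond to BDD nodes. So the WCFLOBDD of $A$ has polynomial size. It can be computed by Theorem 4.1 over $\mathbb F_2$, starting from the block products used in Corollary 3.5.

We have $AJ=J$ exactly when the formula is a tautology. Run the assumed algorithm for as long as its time bound allows for the output $J$, and accept if it has returned $J$. This decides a coNP-complete problem in polynomial time. ∎

## 7 Related Work

CFLOBDDs and WCFLOBDDs, with their algorithms, are due to Sistla, Chaudhuri, and Reps [2, 3]. Later work has mainly compared sizes. Zhi and Reps bound CFLOBDDs polynomially in terms of BDDs [13], and [14] separates CFLOBDDs from deterministic bottom-up diagrams. We know of no earlier bound for WCFLOBDD addition or matrix multiplication that is polynomial in the compressed sizes.

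The closest algorithm is that of Vinkhuijzen, Coopmans, and Laarman [4], which turns a matrix product state into a weighted BDD in output-polynomial time. The plan of looking for an existing node before recursing is theirs. Their input has one tensor per variable, so the running time is at least linear in $n$. Theorem 4.1 removes this dependence and handles multi-exit procedures, through the reuse criterion, the ordered contexts, and the per-exit summaries. Quist, Coopmans, and Laarman give scaling guarantees for exact simulation of Clifford+T circuits with non-hierarchical diagrams [15].

Minimization of weighted tree automata is treated in [5]. Summarizing a procedure by a linear span is familiar from the program analysis of Müller-Olm and Seidl [16]. De Colnet and Szeider [6] give a canonical form for tree tensor networks. They use the fact, also behind Lemma 3.3, that lexicographic pivots are products of the pivots one level below. Their networks store a tensor at every node of the tree.

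Vidal [17] and Shi, Duan, and Vidal [18] simulate circuits with low entanglement in time polynomial in $n$. Networks that repeat a tensor across a tree have been used to describe critical ground states [19]. Theorem 5.2 combines such sharing with Grasedyck's truncation [9]. Under its stronger hypotheses, it gives a bit-complexity bound that is polynomial in $\log n$.

## 8 Conclusion

Over a field, addition and matrix multiplication on WCFLOBDDs need only polynomially many field operations in the sizes of the arguments and the result. Over a fixed number field, the corresponding bound holds for bit operations with randomization. For circuits with bounded layers, small intermediate states suffice for deterministic simulation in time polynomial in the logarithm of the number of qubits.

The algorithms have not been implemented, and their exponents have not been optimized. They assume that all operands use the same variable order and decomposition. We do not know whether the norm bound in Theorem 5.2 can be dropped for arbitrary unitary WCFLOBDDs.
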